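# Shapley Flow with Feedback: A Sharp Threshold for Existence and Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

Shapley Flow explains a model by assigning credit to the edges of a causal graph. It is defined only on acyclic graphs, and one run of it visits every path. We show that a single threshold governs both limitations. Suppose the mechanisms have smoothness $s\in(1,2]$, and let $\rho_s$ be the spectral radius of the matrix of $s$-th powers of the edge Lipschitz constants. If the system is stable and $\rho_s<1$, Shapley Flow extends to graphs with cycles, even when the absolute credits of the walks have infinite sum. The condition is sharp. For almost every stable linear loop with weights below one and $\rho_s>1$, one $s$-smooth readout makes the flow diverge, and no continuous extension exists. For spectrally normalized neural networks the threshold is exactly $s=2$. If the activations have Lipschitz derivatives, every edge credit can be estimated in polynomial time at any depth. For every $s<2$, and for ReLU, approximating one credit within additive error $1$ is #P-hard.

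## 1 Introduction

Edge attribution explains a prediction by showing how a change in the inputs travels through a system. Shapley Flow (Wang, Wiens and Lundberg, 2021) produces such an explanation with a depth-first search, and the credit is conserved at every node. Many systems of interest, however, are deep or contain feedback.

Take the sprinkler example of Pearl (2009), which Wang et al. also use, and add a sensor that turns the sprinkler down when the pavement is wet. A change of season now moves the sprinkler, which moves the pavement, which moves the sprinkler again. The search never returns. A finite version of this difficulty arises in a network of width $n$ and depth $T$, where one search visits $n^T$ paths.

The obvious remedy is to truncate long paths or to sample paths. This works when their absolute credits are summable, but signed weights easily violate that condition. A Hadamard layer with entries $\pm\gamma/\sqrt n$ and $\gamma<1$ is a contraction, yet it multiplies the total absolute size of the messages by $\gamma\sqrt n$. The question is therefore whether exponentially many credits cancel. We show that the answer depends on the smoothness of the model, and we locate the threshold. Our contributions are the following.

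- We extend Shapley Flow to stable nonlinear feedback systems with $\rho_s<1$, and characterize the extension by two axioms (Theorem 1).
- We prove that the condition is sharp for almost every weight matrix, whichever depth-first orders are used (Theorem 2).
- We give an unbiased estimator that follows a single walk (Theorem 3).
- For spectrally normalized networks, we show that existence under feedback and polynomial-time approximability both begin exactly at $s=2$ (Theorem 4).

## 2 Problem Setup & Background

### 2.1 Problem Setup

Let $\mathcal G$ be a finite directed graph with edge set $E$. Cycles and parallel edges are allowed. The source $o$ has no incoming edges and the sink $y$ has no outgoing edges. Each edge $e$ carries a real message $m_e$. Each node $v\ne o$ computes a value $f_v(m)$ from the messages entering it.

The source has value $0$ for the background sample $\mathbf x'$ and $1$ for the foreground sample $\mathbf x$. Input $i$ is a child of the source that turns the message $t$ into $x_i'+t(x_i-x_i')$.

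Let $F(m)_e$ be the value of the tail of $e$, with the source set to $1$, and let $K(m)$ be the Jacobian of $F$. We write $|\cdot|$ for Euclidean and operator norms, $\rho(\cdot)$ for spectral radius, and $\mathbf 1_A$ for the indicator vector of a set of edges.

- The model is **$s$-smooth**, for $1<s\le2$, if every $\nabla f_v$ is bounded and Hölder with exponent $s-1$. Thus $s=2$ means Lipschitz gradients.
- The model is **stable** if $\sup_m\rho(K(m))<1$. This always holds on an acyclic graph.
- For an edge $e$ entering $v$, let $L_e$ be a bound on $|\partial f_v/\partial m_e|$. We write $\rho_s$ for the spectral radius of the matrix whose $(u,v)$ entry is $\sum_{e:u\to v}L_e^s$.

During a search, an edge may not yet have delivered part of its tail's change. We record this in a vector of **lags** $\lambda\in\mathbb R^E$, and let $m(\lambda)$ solve

$$m=F(m)+\lambda. \tag{1}$$

On an acyclic graph, $m(\lambda)$ is a forward pass and needs no smoothness. For a stable $s$-smooth model it exists and is unique (Appendix B). Put $Y(\lambda)=f_y(m(\lambda))$. The quantity to explain is

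$$f(\mathbf x)-f(\mathbf x')=Y(0)-Y(-\mathbf 1_{\mathrm{out}(o)}).$$

### 2.2 Edge Attribution with Depth and Feedback

The closest earlier work is Shapley Flow itself and the related recursive Shapley value (Singal, Michailidis and Ng, 2021; Singal and Michailidis, 2024), which has a tractable form for linear models. Both assume an acyclic graph, as do recent edge and path methods (Sun et al., 2026; Buleshnyi, Loftus and Hansen, 2026). Cyclic causal models are well developed (Bongers et al., 2021) and include deep equilibrium networks (Bai, Kolter and Koltun, 2019).

Effect decompositions for linear feedback are classical (Bollen, 1987). The condition $\rho_1<1$ is the analogue of walk-summability (Malioutov, Johnson and Willsky, 2006). We know of no earlier existence theorem for Shapley Flow under nonlinear feedback, and no polynomial-time guarantee when the absolute path weights have an exponentially large sum.

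Ordinary Shapley values can be #P-hard to compute exactly (Van den Broeck et al., 2022), but sampling approximates them additively for bounded games (Castro, Gómez and Tejada, 2009). Our hardness result concerns additive approximation.

Our proofs borrow several ideas. Passing increments instead of values follows push algorithms (Andersen, Chung and Lang, 2006). The cancellation argument follows Young integration and the sewing lemma (Young, 1936; Gubinelli, 2004). The estimator uses a local form of conductance (Dhamdhere, Sundararajan and Yan, 2019) as a control variate. The divergence proof adapts an argument about poles of Dirichlet series of self-similar strings (Lapidus and van Frankenhuijsen, 2006).

## 3 Proposed Approach: Shapley Flow with Feedback

### 3.1 Assigning Credit to Walks: Intuition

An increment $\delta$ that reaches a node creates one new increment on each outgoing edge. To first order, the increments add with their signs, and stability makes the sum decay. The first-order description errs by $O(|\delta|^s)$, and these errors need not cancel.

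**The relevant quantity is therefore the sum of $s$-th powers of the increments, which grows at rate at most $\rho_s$.** In the Hadamard example, $\rho_1=\gamma\sqrt n$ while $\rho_2=\gamma^2$.

### 3.2 Model explanation as a sequence of releases

A **release** $\tau=(\lambda,e,\delta)$ moves the lags from $\lambda$ to $\lambda+\delta\mathbf 1_e$. Its size is $\delta$ and its effect is

$$\Delta(\tau)=Y(\lambda+\delta\mathbf 1_e)-Y(\lambda).$$

If $e$ enters the sink, $\tau$ has no children. Otherwise let $e$ enter $v$, put $m=m(\lambda)$, and define

$$\delta'=f_v(m+\delta\mathbf 1_e)-f_v(m),\qquad \lambda'=\lambda+\delta\mathbf 1_e-\delta'\mathbf 1_{\mathrm{out}(v)}.$$

Substitution in (1) gives $m(\lambda')=m+\delta\mathbf 1_e$. In words, $v$ has received the increment and is holding back its response. In particular, $Y(\lambda')=Y(\lambda)$.

Order the outgoing edges of $v$ as $e_1,\dots,e_k$. The **children** of $\tau$ are

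$$\tau_i=\Big(\lambda'+\delta'\sum_{j<i}\mathbf 1_{e_j},\;e_i,\;\delta'\Big).$$

Together they move the lags from $\lambda'$ to $\lambda+\delta\mathbf 1_e$, so

$$\sum_i\Delta(\tau_i)=\Delta(\tau),\qquad |\delta'|\le L_e|\delta|. \tag{2}$$

The **roots** are formed in the same way at the source, with $\lambda'=-\mathbf 1_{\mathrm{out}(o)}$ and $\delta'=1$. Every walk $p$ from the source thus has a release $\tau_p$ on its last edge. Expectations refer to independent uniform orders at all releases.

### 3.3 Axioms

A **rule** assigns to each release $\tau=(\lambda,e,\delta)$ a vector $\phi(\tau)\in\mathbb R^E$ of credits. Its flow is $\mathbb E\sum_{\text{roots }\tau}\phi(\tau)$. For a row-vector function $\alpha(\lambda)$, write $\langle\alpha,\tau\rangle=\delta\,\alpha_e(\lambda)$.

- **Recursion:** $\phi(\tau)=\Delta(\tau)\mathbf 1_e+\mathbb E\sum_i\phi(\tau_i)$.

  An edge is credited with its effect, which is then divided among the next edges by the Shapley value. On an acyclic graph this axiom alone determines the rule.

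- **Regularity:** for each edge $a$ there is a bounded $(s-1)$-Hölder function $\alpha^a$ such that $\phi_a(\tau)=\langle\alpha^a,\tau\rangle+O(|\delta|^s)$, uniformly in $\tau$.

  The credits are as regular in the release as the model's output is.

### 3.4 Below the threshold there is a unique solution

For given orders, define the truncated credit of an edge $a$ by

$$\Phi^N(a)=\sum_{p\text{ ends with }a,\;|p|\le N}\Delta(\tau_p).$$

**Theorem 1.** *Suppose the model is $s$-smooth and stable, with $\rho_s<1$. Then $\Phi^N$ converges geometrically, uniformly over all choices of orders. Exactly one rule satisfies Recursion and Regularity, and its flow is $\Phi=\lim_N\mathbb E\,\Phi^N$. This flow has the following properties.*

1. *Generalization: on an acyclic graph, $\Phi$ is Shapley Flow.*
2. *Conservation: inflow equals outflow at every node other than $o$ and $y$.*
3. *Efficiency: the net credit across any cut separating $o$ from $y$ is $f(\mathbf x)-f(\mathbf x')$.*
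4. *Linearity: $\Phi$ is linear in $f_y$.*
5. *Dummy: an edge ignored by its head receives no credit.*
6. *Boundary consistency: suppose a set of nodes contains $y$ but not $o$, and no edge leaves it. Collapsing the set into one sink leaves the credits of all remaining edges unchanged.*

### 3.5 Above the threshold there is no continuous extension

Let $W$ be a real square matrix. Form a linear loop in which node $v$ computes $\sum_uW_{vu}m_{uv}$, and let node $1$ also add the message from the source. Attach a **probe**: node $z$ copies node $1$, nodes $z_1$ and $z_2$ copy $z$, and the sink computes $h(m_{z_1y}-m_{z_2y})$.

We take $h$ odd, and write $\|h\|_s$ for the supremum norm of $h'$ plus its $(s-1)$-Hölder seminorm. This model is stable when $\rho(W)<1$, and its $\rho_s$ is the spectral radius of $(|W_{vu}|^s)$.

**Theorem 2.** *Let $1<s\le2$. Suppose $W$ has strongly connected support, $\rho(W)<1$, and all $|W_{vu}|<1$. Suppose the numbers $\log|W_{vu}|$, over the nonzero entries, are linearly independent over $\mathbb Q$. If $\rho_s>1$, then for every choice of orders:*

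*(a) there is an odd $h$ with $\|h\|_s<\infty$ for which $\Phi^N(z,z_1)$ is unbounded in $N$;*

*(b) there are odd $h_j$ with $\|h_j\|_s\to0$ such that, for each $j$, only finitely many walks credit $(z,z_1)$, and their total tends to infinity with $j$.*

The independence condition holds for almost every $W$ with a given support. The totals in (b) are also the ordinary Shapley Flow of every sufficiently long unrolling of the loop in time. Hence no extension that respects these finite values can be continuous in the model, whatever summation method it uses.

Wang et al. identify the boundary consistent histories with the depth-first ones. Theorem 2 holds for each of those histories, so reweighting them does not help.

### 3.6 Below the threshold one walk suffices

For a walk $p$, let $\ell_p$ be the product of $L_e^s$ over all its edges except the last. Let $\beta_v$ be the sum of $\ell_p$ over nonempty walks starting at $v$. This is essentially the $s$-th power of the $\ell_s$ path norm of Neyshabur, Tomioka and Srebro (2015).

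**Theorem 3.** *Assume the hypotheses of Theorem 1. Let $\Lambda\ge2$ bound the number of edges, $\max_v\beta_v$, $\sup_m|(I-K(m))^{-1}|$, all $L_e$, and the supremum and Hölder norms of all $\nabla f_v$. Algorithm 1 estimates every $\Phi(a)$ within $\varepsilon$, with probability at least $1-\eta$, in an expected number of steps*

$$\mathrm{poly}(\Lambda)\,\varepsilon^{-2}\log(2/\eta),\qquad 0<\varepsilon,\eta<1.$$

*A step is an arithmetic operation, an evaluation of some $f_v$ or $\nabla f_v$, or a solution of (1).*

## 4 Practical Application

### 4.1 Sanity check with linear models

In a stable linear model, the error terms in our proofs vanish. The credit of $u\to v$ is then the change in $u$, times the edge weight, times the total effect on the output of a unit shift at $v$. This agrees with the classical calculus of linear effects.

### 4.2 Neural networks

A **neural model** on $n$ nodes has $f_v(m)=\sigma_v(\sum_uW_{vu}m_{uv})$, where each $\sigma_v$ is $1$-Lipschitz and includes the bias. Here $W$ contains the weights of all edges. For a layered network, $|W|\le1$ says that each layer is spectrally normalized (Miyato et al., 2018).

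**Theorem 4.**

*(a) Feedback. Let $0<\gamma<1$. If $|W|\le\gamma$ and every $\sigma_v'$ is $\mu$-Lipschitz, then $\Phi$ exists. It can be estimated in a number of steps polynomial in $n$, $\mu$, $1/(1-\gamma)$, $1/\varepsilon$ and $\log(1/\eta)$. For every $s\in(1,2)$, there is a neural model with $|W|\le\gamma$ and $s$-smooth activations for which $\Phi^N$ diverges.*

*(b) Depth. If the graph is acyclic, $|W|\le1$, and every $\sigma_v'$ is $\mu$-Lipschitz, then Shapley Flow can be estimated in a number of steps polynomial in $n$, $\mu$, $1/\varepsilon$ and $\log(1/\eta)$.*

*(c) Hardness. Fix a rational $s\in(1,2)$. Consider layered models with $|W|\le1$ and explicit piecewise polynomial activations whose derivatives have $(s-1)$-Hölder constant at most $1$. Approximating a given edge's Shapley Flow within additive error $1$ is #P-hard. The same holds for ReLU networks with $|W|\le1$.*

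For example, take a loop whose weight matrix is a $1024\times1024$ Hadamard matrix divided by $64$. Its norm is $1/2$, and $\rho_s=2^{10-6s}$. The absolute weights of the walks grow like $16^t$, yet with tanh units the flow converges geometrically. With linear units, it converges for every readout of smoothness $s>5/3$. For any $s<5/3$, a generic small perturbation of the weights admits a readout for which it diverges.

## 5 Discussion and Conclusion

Shapley Flow is defined without derivatives, but its behavior in deep and cyclic systems is decided by smoothness. Below the threshold, cancellation makes the flow well defined, and a gradient-based control variate makes it computable. Above the threshold, a model whose output never changes can receive unbounded credit.

Our results are mathematical, and we report no experiments. The constants in Theorem 3 are global worst-case bounds and may be large for trained networks. We do not treat the critical case $\rho_s=1$. We also leave open whether averaging over orders lets smoothness beyond $s=2$ handle systems with $\rho_2\ge1$. That case cannot occur under the hypotheses of Theorem 4.

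## A The algorithm

Regard $K$ as a function of $\lambda$ through $m(\lambda)$. Define

$$R=(I-K)^{-1},\qquad g=\nabla Y=(\nabla f_y)R,\qquad c^a_e=g_aR_{ae}.$$

The number $c^a_e$ is the first-order credit that edge $a$ receives from a unit release on $e$. Let $g^a$ be the row vector $g$ with all entries except $a$ set to zero. Since $R=I+RK$,

$$c^a=g^a+c^aK. \tag{3}$$

For a release $\tau$ on edge $e$ with children $\tau_i$, define the residual

$$r^a(\tau)=\mathbf 1\{e=a\}\Delta(\tau)+\sum_i\langle c^a,\tau_i\rangle-\langle c^a,\tau\rangle.$$

**Algorithm 1.** Solve the linear system $\beta_v=\sum_{e:v\to v'}(1+L_e^s\beta_{v'})$. Then average independent runs of the following procedure.

1. Form the roots in a random order. Set $Z_a=\sum_{\text{roots}}\langle c^a,\tau\rangle$ for all $a$, and set $v=o$, $\ell=1$.
2. Choose an edge $e:v\to v'$ together with an action. Each pair $(e,\text{stop})$ has probability $1/\beta_v$. Each pair $(e,\text{continue})$ has probability $L_e^s\beta_{v'}/\beta_v$.
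3. Let $\tau$ be the current release on $e$. Form its children in a fresh random order.
4. If the action is stop, return $Z_a+\beta_o\,r^a(\tau)/\ell$ for all $a$. Otherwise set $\ell\leftarrow\ell L_e^s$ and $v\leftarrow v'$, and go to step 2.

## B Proof of existence and uniqueness

For a vector- or matrix-valued function of $\lambda$, let $\|\cdot\|$ be its supremum norm plus its $(s-1)$-Hölder seminorm. This norm is submultiplicative.

The matrices $K(m)$ have compact closure, and the spectral radius is continuous. Stability therefore gives a $\gamma<1$, larger than all their spectral radii, such that $(\zeta I-K(m))^{-1}$ is uniformly bounded for $|\zeta|=\gamma$ and for $\zeta=1$.

Hadamard's theorem states that a $C^1$ map of $\mathbb R^N$ to itself, whose derivative has a uniformly bounded inverse, is a diffeomorphism (Ortega and Rheinboldt, 1970). Apply it to $m\mapsto m-F(m)$. Then $m(\lambda)$ is unique, has derivative $R$, and is Lipschitz.

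Consequently $\|K\|<\infty$. The identity $A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}$ bounds the Hölder norms of the resolvents. Thus $\|R\|$, $\|g\|$ and $\|c^a\|$ are finite, and they are at most $\mathrm{poly}(\Lambda)$. Cauchy's formula $K^t=\frac1{2\pi i}\oint_{|\zeta|=\gamma}\zeta^t(\zeta I-K)^{-1}d\zeta$ gives

$$\|K^t\|\le C\gamma^t. \tag{4}$$

### B.1 Two estimates

**Lemma 1.** *For every release $\tau=(\lambda,e,\delta)$, every order of its children, and every row-vector function $\alpha$,*

$$|\Delta(\tau)-\langle g,\tau\rangle|\le C|\delta|^s,\qquad 
\Big|\sum_i\langle\alpha,\tau_i\rangle-\langle\alpha K,\tau\rangle\Big|\le C\|\alpha\|\,|\delta|^s,$$

*with $C\le\mathrm{poly}(\Lambda)$.*

*Proof.* The first bound holds because $g=\nabla Y$ is Hölder.

For the second, both terms vanish if the head $v$ of $e$ has no outgoing edges. Otherwise

$$\langle\alpha K,\tau\rangle=\delta\,\frac{\partial f_v}{\partial m_e}(m(\lambda))\sum_i\alpha_{e_i}(\lambda).$$

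Each child starts at a lag vector $\lambda_i$ with $|\lambda_i-\lambda|\le|\delta|+\sqrt k\,|\delta'|\le C|\delta|$. Hence

$$\sum_i\delta'\alpha_{e_i}(\lambda_i)=\delta'\sum_i\alpha_{e_i}(\lambda)+O(\|\alpha\|\,|\delta|^s).$$

Finally, $\delta'=\delta\,\frac{\partial f_v}{\partial m_e}(m(\lambda))+O(|\delta|^s)$. ∎

Fix a release $\tau$ of size $\delta$ and any orders for its descendants. Let $\mathcal T_t$ be generation $t$, with $\mathcal T_0=\{\tau\}$. Put

$$I_t(\alpha)=\sum_{\tau'\in\mathcal T_t}\langle\alpha,\tau'\rangle,\qquad S_t=\sum_{\tau'\in\mathcal T_t}|\mathrm{size}(\tau')|^s.$$

Fix $\theta$ with $\max(\gamma,\rho_s)<\theta<1$.

**Lemma 2.** *Uniformly over the orders,*

$$S_t\le C|\delta|^s\theta^t,\qquad |I_t(\alpha)|\le C\|\alpha\|(|\delta|+|\delta|^s)(t+1)\theta^t.$$

*Proof.* By (2), each descendant has size at most $|\delta|$ times the product of the $L_e$ along the edges preceding it. Summing $s$-th powers over walks gives the first bound.

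For the second, telescope:

$$I_t(\alpha)=I_0(\alpha K^t)+\sum_{j=0}^{t-1}\Big[I_{j+1}(\alpha K^{t-1-j})-I_j(\alpha K^{t-j})\Big].$$

By (4), the first term is at most $C\|\alpha\||\delta|\gamma^t$ in absolute value. By Lemma 1 and (4), bracket $j$ is at most $C\|\alpha\|\gamma^{t-1-j}S_j$ in absolute value. ∎

### B.2 A solution exists

By Lemma 1, the total effect of the releases in $\mathcal T_t$ that lie on edge $a$ is $I_t(g^a)+O(S_t)$. By Lemma 2, this decays geometrically, uniformly over the orders. Applying this to the roots proves the convergence of $\Phi^N$.

Define $\phi_a(\tau)$ as the expectation of the sum of these totals over $t\ge0$. Separating generation $0$ from the others gives Recursion.

Lemma 1 and (3) give, for every release of size $\delta$,

$$|r^a(\tau)|\le\mathrm{poly}(\Lambda)\,|\delta|^s. \tag{5}$$

Summing the residuals over generations $0,\dots,N$ gives the credit of $a$ in those generations, plus $I_{N+1}(c^a)-I_0(c^a)$. Lemma 2 shows that $I_{N+1}(c^a)\to0$. Therefore

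$$\phi_a(\tau)=\langle c^a,\tau\rangle+\sum_{t\ge0}\mathbb E\sum_{\tau'\in\mathcal T_t}r^a(\tau'). \tag{6}$$

By (5) and Lemma 2, the last series converges absolutely and is $O(|\delta|^s)$. This is Regularity.

### B.3 There is at most one solution

Let $\psi$ be the difference of two solutions. Recursion gives $\psi_a(\tau)=\mathbb E\sum_{\tau'\in\mathcal T_t}\psi_a(\tau')$ for every $t$. By Regularity, the right side equals $\mathbb E I_t(\alpha)+O(\mathbb E S_t)$ for a fixed $\alpha$ of finite norm. It tends to zero by Lemma 2.

### B.4 The listed properties hold

- **Generalization.** In the search of Wang et al., let the lag of an edge be its held message minus its tail's current value. On an acyclic graph, a recursive call on $e$ changes nothing upstream of $e$ and clears every lag that it creates. By induction on the calls, the messages are $m(\lambda)$ when the call starts and $m(\lambda+\delta\mathbf 1_e)$ when it returns. The call therefore credits $e$ with $\Delta(\tau)$.
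- **Conservation.** By (2), the inflow to a node in one generation equals its outflow in the next. Sum over generations.
- **Efficiency.** The effects of the roots telescope to $f(\mathbf x)-f(\mathbf x')$. Sum the conservation identities over the source side of the cut.
- **Linearity.** The releases do not depend on $f_y$, and their effects are linear in it.
- **Dummy.** If the head of $e$ ignores it, then $m(\lambda+\delta\mathbf 1_e)=m(\lambda)+\delta\mathbf 1_e$, and the output does not change.
- **Boundary consistency.** The Jacobian of the subsystem inside the set is a diagonal block of the block triangular matrix $K$. Hadamard's theorem thus makes the output a function of the entering messages. Releases on the remaining edges create no lags inside the set. Their sizes and effects are therefore the same in both models.

This proves Theorem 1. ∎

## C Proof that the threshold is sharp

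**Lemma 3.** *Suppose every node upstream of the probe is linear and $h$ is odd. For a walk $p$ from the source to $z$, let $\Gamma_p$ be the product of its weights. For every choice of orders, the release that extends $p$ by $(z,z_1)$ has effect $h(\Gamma_p)$.*

*Proof.* By linearity, the two releases leaving $z$ have size $\Gamma_p$. The walk has not visited $z$, $z_1$ or $z_2$ before, so their outgoing edges had no lag when it arrived. During these two releases the output is $h(\lambda_{zz_1}-\lambda_{zz_2})$, and both lags start at $-\Gamma_p$. If $(z,z_1)$ goes first, its effect is $h(\Gamma_p)-h(0)$. If it goes second, its effect is $h(0)-h(-\Gamma_p)$. Both equal $h(\Gamma_p)$. ∎

*Proof of Theorem 2.* Walks from the source to $z$ correspond to closed walks at node $1$. Since all $|W_{vu}|<1$, only finitely many $\Gamma_p$ lie outside any neighborhood of zero. For odd $h$ vanishing near zero, the credit is therefore the finite sum

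$$\mathcal L(h)=\sum_ph(\Gamma_p).$$

Lemma 3 gives the same sum on any sufficiently long unrolling of the loop. Suppose, for a contradiction, that $|\mathcal L(h)|\le C\|h\|_s$ for all such $h$. The bound extends to complex-valued $h$.

*Step 1: an analytic continuation.* Choose a smooth $\chi$ supported in $(1/2,2)$ with $\sum_{k\ge0}\chi(2^kt)=1$ on $(0,1]$. For $\zeta\in\mathbb C$, set

$$h_{k,\zeta}(t)=\operatorname{sgn}(t)\,|t|^\zeta\chi(2^k|t|)=2^{-k\zeta}h_{0,\zeta}(2^kt).$$

Then $\|h_{k,\zeta}\|_s\le2^{-k(\operatorname{Re}\zeta-s)}\|h_{0,\zeta}\|_s$. Hence $D(\zeta)=\sum_k\mathcal L(h_{k,\zeta})$ converges locally uniformly and is analytic on $\operatorname{Re}\zeta>s$.

Define $Z(\zeta)_{vu}=\operatorname{sgn}(W_{vu})|W_{vu}|^\zeta$ and $A(\zeta)_{vu}=|W_{vu}|^\zeta$, with zero entries where $W_{vu}=0$. For large $\operatorname{Re}\zeta$, absolute convergence gives

$$D(\zeta)=\sum_p\operatorname{sgn}(\Gamma_p)|\Gamma_p|^\zeta=\big[(I-Z(\zeta))^{-1}\big]_{11}. \tag{7}$$

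By the identity theorem, the outer terms of (7) agree on $\operatorname{Re}\zeta>s$ wherever the inverse exists.

*Step 2: a pole.* On the real line, $\rho(A(\zeta))$ is continuous and strictly decreasing to zero. Since $\rho_s>1$, it equals $1$ at some $s_*>s$. The matrix $A(s_*)$ is irreducible, so Perron–Frobenius theory gives $\sum_t[A(s_*)^t]_{11}=\infty$. By monotone convergence,

$$\big[(I-A(\zeta))^{-1}\big]_{11}\to\infty\qquad\text{as }\zeta\downarrow s_*. \tag{8}$$

*Step 3: removing the signs.* Kronecker's theorem says that a line with rationally independent direction coordinates is dense in the torus. It gives real numbers $\omega_j$ with $|W_{vu}|^{i\omega_j}\to\operatorname{sgn}W_{vu}$ for every nonzero entry. Thus $Z(\zeta+i\omega_j)\to A(\zeta)$ locally uniformly.

Choose a small circle around $s_*$, inside $\operatorname{Re}\zeta>s$, on which the entire function $\det(I-A(\zeta))$ has no zero. By (7), the functions $D(\zeta+i\omega_j)$ are uniformly bounded on this circle for large $j$. By the maximum principle they are uniformly bounded inside it. At real points $\zeta>s_*$ inside the circle, they converge to $[(I-A(\zeta))^{-1}]_{11}$. This contradicts (8).

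So $\mathcal L$ is unbounded, and rescaling gives (b).

For (a), each map $h\mapsto\Phi^N(z,z_1)$ is a bounded linear functional on the Banach space of odd functions with $\|h\|_s<\infty$. By Lemma 3 it does not depend on the orders. If these functionals were pointwise bounded, the uniform boundedness principle would bound their norms, and hence would bound $\mathcal L$. ∎

## D Proof of the running time

*Proof of Theorem 3.* The probabilities in step 2 telescope, so a run stops at the walk $p$ with probability $\ell_p/\beta_o$. At that moment $\ell=\ell_p$. The choice of walk is independent of the orders. Walks with $\ell_p=0$ have size zero and residual zero. The expected output is therefore

$$\mathbb E\sum_{\text{roots}}\langle c^a,\tau\rangle+\sum_p\mathbb E\,r^a(\tau_p),$$

which equals $\Phi(a)$ by (6).

By (2), $|\mathrm{size}(\tau_p)|^s\le\ell_p$. So (5) bounds every output by $\mathrm{poly}(\Lambda)$. Hoeffding's inequality and a union bound over edges give the stated number of runs.

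Each iteration stops with probability at least $1/\Lambda$, so a run has at most $\Lambda$ iterations in expectation. An iteration needs only polynomially many solutions of (1), gradient evaluations and matrix inversions. ∎

## E Proofs for neural networks

### E.1 Activations with Lipschitz derivatives

Let $P_{eu}=1$ if $u$ is the tail of $e$. Let $Q_{ve}=W_{vu}$ if $e=(u,v)$. All other entries are zero. Then $QP=W$ and $K=PDQ$, where $D$ is the diagonal matrix of activation slopes, with zero at the source. Hence

$$K^t=P(DW)^{t-1}DQ.$$

We have $|D|\le1$ and $|P|\le\sqrt n$. Also $|Q|\le|W|$, since the rows of $Q$ have disjoint supports.

Put $J=1/(1-\gamma)$ in case (a) and $J=n$ in case (b). The model is stable, and $|(I-K)^{-1}|\le1+\sqrt n\,J$.

Take $L_{(u,v)}=|W_{vu}|$. Each column of $W$ has norm at most $|W|$. The squared weight products of the length-$t$ walks from any node therefore sum to at most $|W|^{2t}$. Thus $\rho_2\le\gamma^2$ in case (a), $\rho_2=0$ in case (b), and $\beta_v\le nJ$ in both.

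Each $\nabla f_v$ is bounded by $1$ and is $\mu$-Lipschitz. Theorems 1 and 3 now give the positive statements. Equation (1) is solved by a forward pass in case (b), and by iterating a $\gamma$-contraction in case (a).

### E.2 Divergence for $s<2$

Let $d$ be a power of $9$, and index rows and columns by a vector space of size $d$ over $\mathbb F_3$. Define

$$H_{uv}=\begin{cases}-2,&u\cdot v=0,\\ \phantom{-}1,&\text{otherwise.}\end{cases}$$

Then $H=-(\mathcal F+\overline{\mathcal F})$, where $\mathcal F_{uv}=e^{2\pi i\,u\cdot v/3}$. Since $\mathcal F/\sqrt d$ is unitary, $|H|\le2\sqrt d$.

The loop matrix $\gamma H/(4\sqrt d)$ has norm at most $\gamma/2$. It satisfies $\rho_s\ge(\gamma/4)^sd^{1-s/2}$, which exceeds $1$ for large $d$. A small generic perturbation meets the hypotheses of Theorem 2 and has norm below $3\gamma/4$.

Take $h$ from Theorem 2(a). Multiply the six weights outside the loop by a small $\epsilon$, so that the full weight matrix has norm at most $\gamma$. Give the sink the activation $c\,h(t/\epsilon^4)$, with $c>0$ small enough to make it $1$-Lipschitz. By Lemma 3, the truncated credits of $(z,z_1)$ are multiplied by $c$ and still diverge. This completes (a).

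### E.3 Hardness for $s<2$

We reduce from counting perfect matchings in a bipartite graph, which is #P-hard (Valiant, 1979). Label the vertices with the first odd primes, and let $\Pi$ be the product of the labels. For the $j$-th of the $k$ edges, let $b_j$ be the product of its two labels. Put $b=\max_jb_j$. A set $U$ of edges is a perfect matching exactly when $\prod_{j\in U}b_j=\Pi$. Let $X$ be the number of perfect matchings.

Fix a constant $d$, a power of $9$, such that $q=2\sqrt d$ satisfies $d/q^s\ge2$. Starting at the source, build three consecutive stages. Every unit except the sink has the identity activation.

1. **Selection.** For each $j$, split the current node into two nodes with weights $1/2,1/2$. Merge them with weights $1/(2b)$ and $b_j/(2b)$.
2. **Amplification.** Split into $d$ nodes with weights $1/d$. Apply $T$ layers with matrix $H/q$. Merge into $z$ with weights $1/d$.
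3. **Probe.** Split $z$ into $z_1,z_2$ with weights $1/2,1/2$. Feed these to the sink with weights $1/2,-1/2$, and give the sink an odd activation $h$.

Every layer has norm at most $1$, so $|W|\le1$. Put $\xi=\frac14(4b)^{-k}d^{-2}q^{-T}$.

A path to $z$ consists of a set $U$ and one of $d^{T+1}$ routes through the second stage. Suppose the route uses $i$ entries equal to $-2$. By Lemma 3, the path contributes to $(z,z_1)$ the credit

$$h\Big(\xi(-2)^i\prod_{j\in U}b_j\Big). \tag{9}$$

Let $\psi(t)=(1-4t^2)^2$ for $|t|\le1/2$ and $\psi(t)=0$ otherwise. Let $A$ be a power of two in $[\xi^s/64,\xi^s/32]$. Define the odd function

$$h(t)=A\sum_{i=0}^T\Big[\psi\big(t/\xi-(-2)^i\Pi\big)-\psi\big(t/\xi+(-2)^i\Pi\big)\Big].$$

The bumps are centered at distinct integer multiples of $\xi$ and do not overlap. Since $|\psi'|\le4$ and $\psi'$ is $32$-Lipschitz, $|h'|\le4A/\xi\le1$ and

$$|h'(t)-h'(t')|\le\min\big(8A/\xi,\;32A|t-t'|/\xi^2\big)\le|t-t'|^{s-1}.$$

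Both $\Pi$ and $\prod_{j\in U}b_j$ are positive odd integers. So (9) equals $A$ if $U$ is a perfect matching, and zero otherwise. Therefore

$$\Phi(z,z_1)=A\,d^{T+1}X,\qquad A\,d^{T+1}\ge2^{T-O(k\log b)}.$$

Some $T=O(k\log b)$ makes the known factor $Ad^{T+1}$ exceed $2$. An approximation within additive error $1$ then determines $X$ by rounding. The network has a description of polynomial size.

For ReLU networks, use the same construction with $s=1$ and replace $\psi$ by the tent function

$$2\big[(t+\tfrac12)_+-2t_++(t-\tfrac12)_+\big].$$

Then $h$ is computed by a layer of $n'=6(T+1)$ ReLU units. Give them weights $\pm1/(2n')$ from $z_1,z_2$, and output weights in $\{\pm1,\pm2\}/(2n')$. Both layers have norm at most $1$, and they realize $h$ with $A=\xi/(4n'^2)$.

The effect of a release on $(z,z_1)$ depends only on the function computed downstream, so the formula for $\Phi(z,z_1)$ is unchanged. The extra factor $O(T^2)$ is absorbed by $2^T$.

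Finally, every value reached during the search is bounded by $2^{\mathrm{poly}}$. Each identity unit can thus be replaced by a ReLU whose bias, of polynomial bit length, keeps it active. The resulting constant shift is removed in the biases of the next layer. This proves (c) and completes the proof of Theorem 4. ∎
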